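# The Attributions Allowed by Mean Ablation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean ablation trains a model on inputs whose features are randomly replaced by their means. Liu, Najmi and Sundararajan showed that for linear regression it amounts to the Contribution Covariance Penalty, and they observed a similar effect on the attributions of neural networks. We ask which Shapley attributions remain possible when the model is flexible enough to minimize the ablated loss.

For attributions summed over groups of features we give a complete answer. The possible joint laws are, up to closure, those that satisfy Jensen's inequality for an explicit class of penalties. The possible covariance matrices are exactly those with $0\preceq C\preceq\operatorname{diag}(C\mathbf 1)$ that meet one boundary condition. Sharp, dimension-free bounds on cancellation follow.

For single features, we prove that the Contribution Covariance Penalty is, up to scale, the only continuous symmetric penalty that vanishes for independent contributions and is never positive after training.

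## 1 Motivation and Related Work

Input dropout [2] and cutout [3] regularize a model by hiding parts of its input. Liu, Najmi and Sundararajan [1] studied the variant in which a hidden feature is set to its mean. For linear regression they proved that it adds a multiple of the *Contribution Covariance Penalty*
$$\mathrm{CCP}=-\sum_{j\ne k}\operatorname{cov}(\phi_j,\phi_k),$$
where $\phi_j=\beta_jx_j$ is the contribution of feature $j$. The penalty is large when contributions cancel. For neural networks they substituted Integrated Gradients attributions [4] for contributions, and found that the penalty falls as ablation increases.

In a linear model this is only a preference: every positive definite covariance of contributions can still occur after training (Remark 1). A flexible model has more freedom to adapt to ablation. *Does mean ablation then rule out some patterns of attribution altogether? If so, which ones? And does the CCP keep a special role once the model is nonlinear?*

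We study these questions for Baseline Shapley attributions [5], which query the model at exactly the inputs that ablation produces. Two facts are already known.

- Training on masked inputs teaches a flexible model all the conditional expectations of the response [6, 7, 8]. Its Baseline Shapley values are therefore conditional SHAP values [9].
- Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan [10, Corollary 3.2(ii)] proved that the variances of conditional SHAP values sum to at most the variance of the prediction.

Together these give $\mathrm{CCP}\le0$, which is the closest earlier result that we know. For independent features, a formula for attribution covariances appears in [11]. We allow arbitrary dependence and determine all the constraints. A related feasibility question has been studied for the posterior beliefs of a fixed set of observers [12].

Our tools have other origins. Martingales that move one coordinate at a time, and their duality with separately concave functions, come from Burkholder [13] and from Aumann and Hart [14]. Our separation argument follows the pattern of Strassen [15] and Pedregal [16]. We build datasets with the secret sharing scheme of Ito, Saito and Nishizeki [17]. The main new step is Lemma 1, which shows that Shapley's average over feature orders can imitate an average of arbitrary martingales with a common endpoint.

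### 1.1 Our Results

- We characterize the closure of the set of joint laws of group attributions (Theorem 1). The constraints come from penalties that are concave in each attribution and convex under transfers between attributions. There are no others.
- We determine exactly which covariance matrices occur (Theorem 2).
- We deduce sharp bounds on cancellation (Corollary 1). The attributions of two disjoint sets of features have covariance greater than $-1/16$ times the variance of the prediction. In $L^p$, the optimal constant for cancellation between a set and its complement is $\max(p-1,1/(p-1))$.
- We characterize the CCP for single features, with no linearity assumption on the model (Theorem 3).

All of these results also hold for conditional SHAP values of an arbitrary square-integrable model.

## 2 Effect of Mean Ablation on Unrestricted Models

### 2.1 Mean Ablation and Attributions

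A *dataset* is a joint law of features $X\in\mathbb R^d$ and a response $y$ with $Ey^2<\infty$. We require that each feature has a mean $\mu_i$ and that $P(X_i=\mu_i)=0$. This holds for features with a density and for nonconstant binary features. A dataset is *finite* if its support is finite.

Mean ablation at rate $\lambda\in(0,1)$ keeps each feature independently with probability $1-\lambda$. Let $S$ be the set kept. The *trained model* $f$ minimizes $E(y-f(X_S,\mu_{S^c}))^2$ over all measurable functions. For a finite dataset, a sufficiently wide ReLU network attains this minimum.

The ablated input reveals $S$, and every $S$ has positive probability. So, almost surely,
$$v_S:=f(X_S,\mu_{S^c})-f(\mu)=E[y\mid X_S]-Ey\qquad\text{for all }S\subseteq[d].\tag{1}$$

Partition the features into $m$ nonempty groups, such as the regions of an image. Given an order $\pi$ of the features, pay feature $i$ the amount $v_{S\cup\{i\}}-v_S$, where $S$ is its set of predecessors. Let $Z^\pi\in\mathbb R^m$ list the totals paid to the groups. The *attribution vector* is the average over all orders,
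$$\phi=E_\pi Z^\pi .$$
Thus $\phi_j$ is the sum of the Baseline Shapley values in group $j$. Write $s(z)=\sum_jz_j$. Then $E\phi=0$ and $s(\phi)=s(Z^\pi)=f(X)-Ey$.

We will use one simple operation. If we place independent datasets side by side and add their responses, their attribution vectors are concatenated.

### 2.2 Admissible Penalties

Fix $1<p<\infty$. A continuous function $U:\mathbb R^m\to\mathbb R$ with $|U(z)|=O(1+|z|^p)$ is *admissible* if

1. it is concave in each coordinate separately, and
2. it is convex on each hyperplane $\{s(z)=\text{const}\}$.

The CCP is $EU(\phi)$ for $U(z)=|z|^2-s(z)^2$. This function is affine in each coordinate and is admissible for $p=2$.

### 2.3 Zigzag Vectors

All martingales below are real, start at $0$, and have a finite length $T$ divisible by $m$. We may always insert zero increments. Deal the increments $D=(D_1,\dots,D_T)$ to the groups in rotation. The totals form the *zigzag vector* $\Pi D$, where $\Pi_{jt}=1$ if $t\equiv j\pmod m$ and $\Pi_{jt}=0$ otherwise.

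A zigzag vector is *simple* if its martingale takes finitely many values. A finite mixture of laws of simple zigzag vectors is again such a law, since an independent coin can select the martingale.

We prove the next two lemmas in the appendix.

**Lemma 1 (Averaging martingales).** *Fix $m,T,R$ and $\varepsilon>0$. There are $m\times T$ matrices $A_1,\dots,A_R$, each entrywise within $\varepsilon$ of $\Pi/R$, with $\mathbf 1^\top A_r=\alpha_r\mathbf 1^\top$ and $\sum_r\alpha_r=1$, that have the following property.*

*Let $M^1,\dots,M^R$ be square-integrable processes of length $T$ on one probability space, with increments $D^1,\dots,D^R$. Suppose that each is a martingale in its own filtration, and that all end at the same variable $y$. Then some dataset and grouping have*
$$\phi=\sum_rA_rD^r .$$
*The dataset is finite if the martingales take finitely many values.*

**Lemma 2 (Envelopes).** *Let $V$ be continuous, of growth $O(1+|z|^p)$, and convex on each hyperplane $\{s=\text{const}\}$. Put $\widehat V(z)=\sup_ZEV(z+Z)$, over simple zigzag vectors $Z$. If $\widehat V(0)<\infty$, then $\widehat V$ is admissible and $\widehat V\ge V$.*

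We also use **Burkholder's theorem** [13]. Put $\beta_p=\max(p-1,1/(p-1))$. For martingale increments $D_t$ and numbers $|a_t|\le1$,
$$\Big\|\sum_ta_tD_t\Big\|_p\le\beta_p\Big\|\sum_tD_t\Big\|_p.\tag{2}$$
The constant is optimal already for finitely valued martingales and $a_t=\pm1$.

### 2.4 Formal Results

Let $\mathcal W_p$ denote the $p$-Wasserstein distance.

**Theorem 1 (The Possible Laws of Attributions).** *Fix $m$ and $1<p<\infty$.*

*(a) If $E|y|^p<\infty$, then $EU(\phi)\le U(0)$ for every admissible $U$.*

*(b) A law $\nu$ on $\mathbb R^m$ with finite $p$-th moment is a $\mathcal W_p$-limit of attribution laws of finite datasets if and only if $\int U\,d\nu\le U(0)$ for every admissible $U$.*

*Proof.* Fix an order $\pi$. By (1), the running group totals form a martingale that changes one predetermined coordinate at each step. Conditional Jensen's inequality gives $EU(Z^\pi)\le U(0)$. At each data point, all the vectors $Z^\pi$ have the same sum, so $U(\phi)\le E_\pi U(Z^\pi)$. This proves (a).

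Integrals of continuous functions of growth $O(1+|z|^p)$ pass to $\mathcal W_p$-limits. This gives necessity in (b).

For sufficiency, let $\xi\sim\nu$ and $\varepsilon>0$. Choose a finite partition of $\mathbb R^m$ into cells of positive probability such that $\|\xi-a_I\|_p\le\varepsilon$. Here $I\in[n]$ is the cell containing $\xi$, and $a_i=E[\xi\mid I=i]$. Constants in $O(\varepsilon)$ will depend only on $m$ and $p$.

*Step 1: separation.* For a random vector $Z$ and a random label $J\in[n]$, put
$$k(Z,J)=\Big(\big(P(J=i)\big)_i,\ \big(E[Z\,1_{J=i}]\big)_i,\ E|s(Z)-s(a_J)|^p\Big).$$
Let $\mathcal K$ be the set of these points, where $Z$ is a simple zigzag vector and $J$ is any label on the same probability space. Taking mixtures shows that $\mathcal K$ is convex. We claim that $k(\xi,I)$ lies in its closure.

Every linear functional of $k(Z,J)$ has the form $Eg_J(Z)$, where
$$g_i(z)=c_i+b_i\cdot z+\gamma\,|s(z)-s(a_i)|^p .$$
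If the claim fails, then some such functional satisfies $\sup_{Z,J}Eg_J(Z)<Eg_I(\xi)$. Put $V=\max_ig_i$. On each hyperplane $\{s=\text{const}\}$ it is a maximum of affine functions. Choosing $J$ to be the maximizing index shows that $\widehat V(0)=\sup_{Z,J}Eg_J(Z)<\infty$. By Lemma 2, $\widehat V$ is admissible, and
$$\widehat V(0)<Eg_I(\xi)\le EV(\xi)\le E\widehat V(\xi).$$
This contradicts the hypothesis on $\nu$.

Now take $k(Z,J)$ close enough to $k(\xi,I)$. Then the law of $E[Z\mid J]$ is within $O(\varepsilon)$ of $\nu$ in $\mathcal W_p$, and $\|s(Z)-s(a_J)\|_p=O(\varepsilon)$.

*Step 2: making the endpoint a function of $J$.* Let $M$ be the martingale of $Z$, so that $M_T=s(Z)$. Put $y=E[M_T\mid J]$. Then
$$\|y-M_T\|_p\le2\|M_T-s(a_J)\|_p=O(\varepsilon).$$
Extend the natural filtration $(\mathcal F_t)$ of $M$ by $m$ further steps that reveal $J$, and keep $M$ constant during those steps. Let $M'_t=E[y\mid\mathcal F_t]$, with zigzag vector $Z'$.

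Each coordinate of $Z'-Z$ is a transform of $M'-M$ with coefficients in $\{0,1\}$. By (2), $\|Z'-Z\|_p=O(\varepsilon)$. Hence the law of $E[Z'\mid J]$ is also within $O(\varepsilon)$ of $\nu$.

*Step 3: averaging.* Given $J$, draw $R$ conditionally independent copies of $M'$. Each is a martingale in its own filtration. All of them end at $y$, because $y$ is a function of $J$. Their zigzag vectors are uniformly bounded, so their average tends to $E[Z'\mid J]$ in $L^p$ as $R\to\infty$. For each $R$, Lemma 1 gives finite datasets whose attributions are uniformly as close to this average as we wish. ∎

Next, we study covariances. Here no closure is needed.

**Theorem 2 (The Possible Covariances of Attributions).** *Let $C$ be a symmetric $m\times m$ matrix, and put $L=\operatorname{diag}(C\mathbf 1)-C$. Then $C=\operatorname{Cov}(\phi)$ for some dataset and grouping if and only if*

*(i) $C\succeq0$;*

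*(ii) $L\succeq0$;*

*(iii) whenever $La=0$ and $a_j\ne a_k$, we have $C_{jk}=0$.*

*In that case we can arrange that $\phi\sim N(0,C)$. The closure of the set of attainable matrices is given by (i) and (ii).*

*Proof.* **Necessity.** Condition (i) is clear. Martingale increments are orthogonal, so $Q=E_\pi E[Z^\pi(Z^\pi)^\top]$ is diagonal. Since $E_\pi Z^\pi=\phi$,
$$Q-C=E_\pi E\big[(Z^\pi-\phi)(Z^\pi-\phi)^\top\big].\tag{3}$$
The right side annihilates $\mathbf 1$. Hence $Q=\operatorname{diag}(C\mathbf 1)$, and the matrix in (3) is $L$. This proves (ii).

Suppose that $La=0$ and $a_j\ne a_k$. By (3), $a\cdot Z^\pi$ is almost surely the same for all $\pi$. Let $B$ be the union of the groups $l$ with $a_l=a_j$. Take features $i\in B$ and $i'\notin B$, and a set $S$ containing neither. Swapping $i$ and $i'$ immediately after $S$ changes $a\cdot Z^\pi$ by a nonzero multiple of
$$v_{S\cup\{i,i'\}}-v_{S\cup\{i\}}-v_{S\cup\{i'\}}+v_S .$$
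So all these differences vanish.

It follows that $Z^\pi_j$ depends on $\pi$ only through the order within $B$, and $Z^\pi_k$ only through the order within $B^c$. These two orders are independent. Thus $E_\pi[Z_j^\pi Z_k^\pi]=\phi_j\phi_k$, and $C_{jk}=Q_{jk}=0$.

**Sufficiency.** Join $j$ and $k$ when $C_{jk}\neq0$. Since independent datasets can be placed side by side, we may assume that this graph is connected. Then (iii) says that $\ker L=\mathbb R\mathbf 1$. If $m=1$, a single Gaussian feature suffices, so let $m\ge2$.

Apply Lemma 1 with $R=3$ and $T=m$, so that $\Pi$ is the identity. For small $\varepsilon$, the matrices $A_r$ and $A=A_1+A_2+A_3$ are invertible. Define
$$C'=A^{-1}CA^{-\top},\qquad L'=\operatorname{diag}(C'\mathbf 1)-C',$$
$$\Gamma_r=A_rL'A_r^\top,\qquad \Lambda_r=\tfrac12(\Gamma_1+\Gamma_2+\Gamma_3)-\Gamma_r .$$
The matrices $L'$, $\Gamma_r$ and $\Lambda_r$ annihilate $\mathbf 1$, because $A_r^\top\mathbf 1=\alpha_r\mathbf 1$. As $\varepsilon\to0$ we have $\Lambda_r\to L/18$, which is positive definite on $\mathbf 1^\perp$. Fix $\varepsilon$ so small that every $\Lambda_r\succeq0$.

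Take independent vectors $\psi\sim N(0,C)$ and $h_r\sim N(0,\Lambda_r)$. With indices modulo 3, put
$$u_r=h_{r+1}-h_{r+2},\qquad D^r=A^{-1}\psi+A_r^{-1}u_r .$$
Then $\sum_ru_r=0$ and $\operatorname{Cov}(u_r)=\Gamma_r$. So $\operatorname{Cov}(D^r)=C'+L'$ is diagonal. The coordinates of $D^r$ are therefore independent centered Gaussians, and hence martingale increments.

Also $\mathbf 1^\top A_r^{-1}u_r=\alpha_r^{-1}\mathbf 1^\top u_r=0$, so all three martingales end at $s(A^{-1}\psi)$. Lemma 1 now gives a dataset with
$$\phi=\sum_rA_rD^r=\psi+\sum_ru_r=\psi .$$

**Closure.** Adding $\delta\mathbf 1\mathbf 1^\top$ to $C$ adds $\delta(mI-\mathbf 1\mathbf 1^\top)$ to $L$. If (i) and (ii) hold and $\delta>0$, the new kernel is $\mathbb R\mathbf 1$, so (iii) holds as well. ∎

**Corollary 1 (Sharp Limits on Cancellation).** *Write $\phi_G$ for the total attribution of a set $G$ of features.*

*(a) If $G,H$ are disjoint and $f(X)$ is not constant, then $\operatorname{cov}(\phi_G,\phi_H)>-\frac1{16}\operatorname{var}f(X)$.*

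*(b) If $1<p<\infty$, then $\|\phi_G-\phi_{G^c}\|_p\le\beta_p\|f(X)-Ey\|_p$.*

*Both constants are optimal.*

*Proof.* (a) We may assume that $G$ and $H$ are nonempty. Use the groups $G$, $H$ and the rest, adding an irrelevant feature if necessary. Normalize $\operatorname{var}s(\phi)=1$, and put $q=\operatorname{cov}(\phi_1+\phi_2,s(\phi))$. Cauchy–Schwarz gives $\operatorname{var}(\phi_1+\phi_2)\ge q^2$, and (ii) gives $\operatorname{var}(\phi_1-\phi_2)\le q$. Hence
$$4C_{12}\ge q^2-q\ge-\tfrac14 .$$
Equality would put $(1,-1,0)$ in $\ker L$, contradicting (iii). For optimality, the matrix
$$C=\frac1{16}\begin{pmatrix}3&-1&2\\-1&3&2\\2&2&4\end{pmatrix}$$
satisfies (i) and (ii), and its entries sum to 1.

(b) Apply (2) to each order and average. For optimality, insert zero increments so that the signs in (2) alternate. Then use Lemma 1 with $m=2$ and $R=1$. ∎

**Remark 1 (Where the constraints come from).**

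- By (3), $-\mathrm{CCP}=\operatorname{tr}L=E_\pi E|Z^\pi-\phi|^2$. After training, the CCP measures how much the payments depend on the order.
- Flexibility is needed. Let $X\sim N(0,C)$ with $C\succ0$, and let $C_0$ be the diagonal part of $C$. Take $y=\gamma^\top X$, where $C\gamma=((1-\lambda)C+\lambda C_0)\mathbf 1$. By the closed form in [1], ablated linear regression returns $\beta=\mathbf 1$. Its contributions have covariance $C$.
- The attribution method matters. With the same $X$ and $y=s(X)$, one unrestricted minimizer equals $s(x)$ wherever no coordinate vanishes. Its Integrated Gradients attributions are $X$, which again have covariance $C$.
- The rate $\lambda$ does not matter. Equation (1) holds for any mask distribution that is independent of the data and has full support.

## 3 Extension to Single Features

We now fix $d$ and let every group be one feature, as in the definition of the CCP.

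### 3.1 From Admissible Penalties to the CCP

In a linear model, the CCP is zero for independent contributions [1]. This property singles it out among the penalties that ablation controls. Call a random vector *basic* if its coordinates are independent, centered and finitely valued.

**Theorem 3 (Uniqueness of the Contribution Covariance Penalty).** *Let $W:\mathbb R^d\to\mathbb R$ be continuous. Suppose that*

*(A) $EW(\phi)\le0$ for every finite dataset with $d$ features, and*

*(B) $EW(\xi)=0$ for every basic $\xi$.*

*Then*
$$W(z)=b\cdot z-\sum_{j<k}c_{jk}z_jz_k,\qquad c_{jk}\ge0.\tag{4}$$
*If $W$ is also invariant under permutations of the coordinates, then $EW(\phi)$ is a fixed nonnegative multiple of the CCP. Conversely, the CCP satisfies (A) and (B).*

*Proof.* The statement about symmetric $W$ follows from (4) and $E\phi=0$. For the CCP, (A) follows from Theorem 1(a), and (B) is immediate.

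We prove (4) by induction on $d$. Condition (B) gives $W(0)=0$. If $d=1$, the centered law on $\{-a,a'\}$ gives $W(a')/a'=W(-a)/(-a)$ for all $a,a'>0$. So $W$ is linear.

Let $d\ge2$. Write $\Delta_hW(z)=W(z+h)-W(z)$, and let $\partial$ denote differentiation in the direction $\mathbf 1$. A function is *multi-affine* if it is affine in each coordinate.

*Step 1: two tests.* Let feature $j$ encode $(\xi_j,\omega_j)$ as in Appendix A, where $\xi$ is basic and the $\omega_j$ are further independent fair signs. Let $t$ be a function of the features whose conditional mean given any $d-1$ of them is zero. For $y=s(\xi)+d\cdot t$, equation (1) gives $\phi=\xi+t\mathbf 1$. Therefore
$$EW(\xi+t\mathbf 1)\le0=EW(\xi).\tag{5}$$
Note that any finite set of points lies in the support of some basic vector.

First take $t=\tau\,\omega_1\cdots\omega_d\,1_{\xi=z}$. Then (5) reads $W(z+\tau\mathbf 1)+W(z-\tau\mathbf 1)\le2W(z)$. So $W$ is concave in the direction $\mathbf 1$.

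Next take a box $\prod_j\{a_j,a_j+h_j\}$ with $h_j>0$, and give its corners $z$ alternating signs $\epsilon_z$. Let $t=\tau\epsilon_z/P(\xi=z)$ when $\xi$ is the corner $z$, and $t=0$ otherwise. This has the required conditional means. The left side of (5) is maximal at $\tau=0$. Hence $\sum_z\epsilon_z\partial W(z)=0$ whenever $\partial W$ exists at every corner.

Apply this to the translates of the box by $r\mathbf 1$. By concavity, the function $r\mapsto\sum_z\epsilon_zW(z+r\mathbf 1)$ is locally Lipschitz, and its derivative is zero outside a countable set. So it is constant:
$$\Delta_{r\mathbf 1}\Delta_{h_1e_1}\cdots\Delta_{h_de_d}W=0.\tag{6}$$

*Step 2: the induction hypothesis.* Let $\zeta$ be a centered, finitely valued scalar. The function $z_{-j}\mapsto EW(z_{-j},\zeta)$, with $\zeta$ in position $j$, satisfies (A) and (B) in dimension $d-1$. For (A), append an independent feature that encodes $\zeta$, and add $\zeta$ to the response. By induction this function has the form (4).

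Thus, for $k\ne j$, the function $\Delta_{he_k}^2W$ averages to zero over $z_j=\zeta$, for every such $\zeta$. By the case $d=1$, it is linear and homogeneous in $z_j$. Let $F_k$ be $W$ as a function of $z_k$ when the other coordinates equal 1. We obtain
$$\Delta^2_{he_k}W(z)=\Delta_h^2F_k(z_k)\prod_{j\ne k}z_j .$$
By continuity, $W-\sum_kF_k(z_k)\prod_{j\ne k}z_j$ is multi-affine.

*Step 3: removing the higher terms.* Substituting into (6) gives
$$\sum_k\frac{\Delta_r\Delta_{h_k}F_k(a_k)}{h_k}=0 .$$
The $a_k$ vary independently, so each summand is constant in $a_k$. Hence $F_k$ has zero third differences and is a polynomial of degree at most 2. If $\kappa_k$ is its quadratic coefficient, the same identity gives $\sum_k\kappa_k=0$.

So $W=(\kappa\cdot z)\,z_1\cdots z_d+V$, with $V$ multi-affine. Let $\sigma_l$ be the elementary symmetric polynomial of degree $l$. Concavity in the direction $\mathbf 1$ gives
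$$\partial^2W=2(\kappa\cdot z)\,\sigma_{d-2}(z)+\partial^2V\le0\quad\text{on }\mathbb R^d.\tag{7}$$

If $d=2$, then $\partial^2V=-2c_{12}$ is constant. So $\kappa=0$ and $c_{12}\ge0$.

If $d\ge3$, set all coordinates except $z_k$ to 1. The coefficient of $z_k^2$ in (7) is a positive multiple of $\kappa_k$, so $\kappa_k\le0$. The $\kappa_k$ sum to zero, so $\kappa=0$ and $W$ is multi-affine. By Step 2 with $\zeta=0$, each restriction of $W$ to $\{z_j=0\}$ has the form (4). Thus $W$ has the form (4) plus a term $c\,z_1\cdots z_d$. Now (7) says that $c\,\sigma_{d-2}$ is bounded above, which forces $c=0$. ∎

**Remark 2 (Unequal weights).**

- A penalty of the form (4) has $EW(\phi)\le0$ for all datasets and all partitions into $d$ *groups* if and only if $c_{jk}=\|u_j-u_k\|^2$ for some points $u_j$ in a Hilbert space.

  Indeed, $EW(\phi)=\sum_{j<k}c_{jk}L_{jk}$, and $L$ is a sum of matrices $hh^\top$ with $s(h)=0$. Conversely, for such $h$ and small $\delta>0$, the matrix $C=I-\delta hh^\top$ lies in the closure in Theorem 2 and has $L=\delta hh^\top$. So the condition is that $\sum_{j<k}c_{jk}h_jh_k\le0$ whenever $s(h)=0$. This is Schoenberg's criterion for squared Euclidean distances [18].
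- Correlated masks produce penalties of this kind in linear regression. If the mask bits $u_j\in\{0,1\}$ have common mean $\rho$, expanding the square gives
$$E_u\Big(y-\sum_ju_jz_j\Big)^2=(1-\rho)y^2+\rho\,(y-s(z))^2-\sum_{j<k}E(u_j-u_k)^2\,z_jz_k .$$

### 3.2 From Groups to Features

The necessary conditions of Theorems 1 and 2 apply to single features. The next result shows that groups are needed only to produce negative covariances, and that they cannot be avoided in general.

**Proposition 1.** *Every positive semidefinite matrix with nonnegative entries is attained with one feature per group. For $m=2$, these are all the attainable matrices. For $m\ge3$, no bounded number of features attains every matrix in Theorem 2.*

*Proof.* Every family (1) is centered and satisfies
$$v_\emptyset=0,\qquad\operatorname{cov}(v_{[d]}-v_S,\,v_{S'})=0\quad\text{for }S'\subseteq S.\tag{8}$$
Conversely, every centered Gaussian family satisfying (8) comes from a dataset. To see this, use Lemma 3 of Appendix A with $y=v_{[d]}$, revealing $v_{S'}$ to the supersets of each nonempty $S'$.

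Given $C$ with nonnegative entries, take $\psi\sim N(0,C)$ and further independent standard Gaussians $g_{jk}$. Put
$$v_S=\sum_{j\in S}\psi_j+\sum_{j<k}\sqrt{C_{jk}}\;g_{jk}\,1_{|S\cap\{j,k\}|=1}.$$
In (8), the first sum contributes $\sum_{j\in S',\,k\notin S}C_{jk}$, and the second contributes its negative. Each indicator in the second sum has zero Shapley values, so $\phi=\psi$. For $m=2$, condition (ii) says precisely that $C_{12}\ge0$.

Finally, fix $d$ and a grouping. Condition (8) implies $\operatorname{var}v_S\le\operatorname{var}v_{[d]}=\mathbf 1^\top C\mathbf 1$. So if attainable matrices converge, the covariance matrices of their families $(v_S)$ converge along a subsequence. The limit satisfies (8) and is realized by a Gaussian family. Hence the matrices attainable with a bounded number of features form a closed set. The set in Theorem 2 is not closed for $m\ge3$, as the matrix in Corollary 1, padded with zeros, shows. ∎

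## 4 Conclusion

For a linear model, mean ablation discourages contributions that cancel. For an unrestricted model, it places hard constraints on Shapley attributions, and Theorems 1 and 2 identify all the constraints that hold for every number of features. The Contribution Covariance Penalty is the only symmetric one that is tight for independent contributions.

These results concern exact minimizers, so they do not explain the gradual decline with $\lambda$ that [1] observed using Integrated Gradients. The datasets in our converse results are worst-case constructions. For a fixed number $d\ge3$ of single features, (8) describes the attainable covariances by a semidefinite system of exponential size, and we do not know a closed form.

## 5 Broader Impact

This work is theoretical. Its inequalities can be checked from attributions alone. A violation beyond sampling error shows that a network has not minimized its ablated loss, or that a method has not computed conditional SHAP values. Satisfying the inequalities is no guarantee that an explanation is correct.

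## A Building Features by Secret Sharing

**Lemma 3.** *Let $y,\eta_1,\dots,\eta_K$ be real random variables with $Ey^2<\infty$. Let $\mathcal A_1,\dots,\mathcal A_K$ be upward closed families of nonempty subsets of $[d]$. On an extension of the probability space there is a dataset $(X,y)$ with*
$$E[y\mid X_S]=E[y\mid\eta_k:S\in\mathcal A_k]\qquad\text{for all }S.$$
*It is finite if $y$ and the $\eta_k$ are finitely valued.*

*Proof.* We use the scheme of [17]. Encode each $\eta_k$ by a Borel injection into the group $\mathbb R/\mathbb Z$. In the finite case, use a finite cyclic group. For each $k$ and each $B\in\mathcal A_k$, draw shares $(g_{k,B,i})_{i\in B}$ uniformly among the tuples that sum to the code of $\eta_k$. These draws are independent given $(y,\eta)$. Feature $i$ holds all the shares with last index $i$.

If $B\not\subseteq S$, the shares of $(k,B)$ seen by $S$ are uniform, whatever the value of $(y,\eta)$. If $B\subseteq S$, they determine $\eta_k$, and their conditional law depends only on $\eta_k$. So the shares seen by $S$ determine the variables $\eta_k$ with $S\in\mathcal A_k$, and are independent of $y$ given those variables.

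Finally, encode the shares of feature $i$ by a Borel injection into $[1,2]$, and multiply by an independent fair sign. The resulting $X_i$ has mean zero and never equals zero. ∎

## B Proof of Lemma 1

Generate the random order by giving the features independent uniform arrival times in $[0,1]$. One block of features will select a martingale. The other blocks will release its increments in sequence.

**The features.** Take a *switch block* $B$ of $k$ features, placed in group 1. Let $K$ be the number of them that arrive by time $1/2$. The largest atom of this binomial law tends to zero as $k$ grows. So we can choose $k$ and integers $k\ge h_1\ge\dots\ge h_R=0$ such that
$$r^*=\min\{r:K\ge h_r\}$$
takes each value with probability within $\varepsilon/2$ of $1/R$.

Choose $0<\delta<1/2$ with $k\delta\le\varepsilon/4$. Choose times $\tau_{r,t}\in(\frac12,\frac12+\delta)$ that increase strictly in the lexicographic order of $(r,t)\in[R]\times[T]$. For each pair, take a new *clock block* $B_{r,t}$ of $N$ features, placed in the group $j\equiv t\pmod m$.

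Say that $S$ *opens* $(r,t)$ if
$$|S\cap B|\ge h_r\quad\text{and}\quad|S\cap B_{r,t}|\ge\tau_{r,t}N .$$
Apply Lemma 3 as follows. Reveal $M^r_t$ to the sets that open $(r,t)$. Reveal $y$ to the sets that open pairs with two different first indices. These families are upward closed. By the martingale property:

- $v_S=0$ if $S$ opens nothing;
- $v_S=M_t^r$ if all the pairs that $S$ opens have first index $r$, and $t$ is their largest second index;
- $v_S=y$ otherwise.

The full set opens every pair, so $v_{[d]}=y$.

**The matrices.** Fix an order $\pi$. Let $r(\pi)$ be the first index of the first pair opened, taking the smallest in case of a tie. Since $y=M_T^{r(\pi)}$, the values of $v$ along $\pi$ are $M_t^{r(\pi)}$, with $t$ nondecreasing from $0$ to $T$. So each increment $D_t^{r(\pi)}$ is paid to exactly one feature, which is determined by $\pi$ alone. Put
$$(A_r)_{jt}=P_\pi\big(r(\pi)=r\text{ and increment }t\text{ is paid to group }j\big).$$
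Then $\phi=\sum_rA_rD^r$. Every column of $A_r$ sums to $\alpha_r=P_\pi(r(\pi)=r)$, and the matrices do not depend on the martingales.

**The estimate.** Call the arrival times *good* if no switch feature arrives in $(\frac12,\frac12+\delta)$, and the clock blocks reach their thresholds inside this interval in lexicographic order. By the law of large numbers, this has probability at least $1-\varepsilon/2$ when $N$ is large.

For good times, the clocks with $r<r^*$ open nothing during the interval, because $K<h_r$. The pairs $(r^*,1),\dots,(r^*,T)$ are then opened in turn, each by a member of its own clock block. Thus $r(\pi)=r^*$, and increment $t$ is paid to the group $j\equiv t$. Hence
$$|(A_r)_{jt}-\Pi_{jt}P(r^*=r)|\le\varepsilon/2,$$
and so $|(A_r)_{jt}-\Pi_{jt}/R|\le\varepsilon$. ∎

## C Proof of Lemma 2

Taking $Z=0$ gives $\widehat V\ge V$.

Let $\zeta$ be a centered, finitely valued scalar. A martingale can pay $\zeta$ to group $j$ in its first $m$ steps, and then continue as any finitely valued martingale chosen according to $\zeta$. Taking the supremum over continuations gives
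$$\widehat V(z)\ge E\,\widehat V(z+\zeta e_j)\tag{9}$$
in $(-\infty,\infty]$. Apply (9) once in each coordinate, starting at $0$, with $\zeta=\pm z_j$. This yields
$$\widehat V(0)\ge2^{-m}\sum_{\epsilon\in\{\pm1\}^m}\widehat V(\epsilon_1z_1,\dots,\epsilon_mz_m).$$
Each term is at least $-K(1+|z|^p)$ for a constant $K$, because $\widehat V\ge V$. Therefore
$$\widehat V(z)\le2^m\widehat V(0)+(2^m-1)K(1+|z|^p).$$

So $\widehat V$ is finite and has the required growth. By (9) it is separately concave. A finite separately concave function on $\mathbb R^m$ is locally Lipschitz [19, Chapter 2], so $\widehat V$ is continuous. On each hyperplane $\{s=\text{const}\}$ it is a supremum of convex functions, and hence convex. ∎
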